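\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\begin{document}

\begin{center}
{\large\bf WIDE CORRELATORS OF ANY NUMBER OF LEVELS TO ALL ORDERS
IN TIME DEPENDENT GAUSSIAN RANDOM MATRIX ENSEMBLES}\\[5mm]
Claude. Autonomous unpublished manuscript\\[7mm]
{\bf Abstract}\\[3mm]
\parbox{13.5cm}{We expand the connected $n$ level correlators of the time
dependent Gaussian orthogonal, unitary and symplectic ensembles to all orders in
$1/N$, for every $n$ and every covariance in time. Each coefficient is an explicit
finite sum over diagrams. We prove that the expansion is asymptotic in the
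parameter $1/(N\ell)$, where $N\ell$ measures the number of levels in the
narrowest spectral window, provided that $N\ell\ge(\log N)^4$. The remainder bound
has no logarithmic loss, is uniform in the times, and covers both the bulk and the
edges. For the stationary Dyson Brownian motion in a harmonic potential with any
$\beta>0$, we prove the expansion in the same range with a logarithmic loss, and we
give its first three coefficients.}
\end{center}

\paragraph{Introduction}
Wide connected correlators of random matrices have been studied intensively since
their universality was found by Ambj{\o}rn, Jurkiewicz and Makeenko \cite{AJM} and
by Br\'ezin and Zee \cite{BZ}. Diagrammatic calculations were made for the Gaussian
orthogonal ensemble (GOE) in \cite{VWZ} and for the time dependent unitary ensemble
(GUE) in \cite{BZ2}. Itoi and Sakamoto \cite{IS} treated the GOE and the symplectic
ensemble (GSE) with a general time dependence. They obtained the one, two and three
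level correlators in the leading order, without an estimate of the error.

More is known today. Gaussian limits at several times are proved in
\cite{Bor,DJP,Ben}. At equal times and at a fixed distance from the spectrum there
is a complete $1/N$ expansion \cite{BG}, whose coefficients count M\"obius graphs
with integer edge lengths \cite{Nor,CGGO}. Collins and Nagatsu \cite{CN} expand
smooth multi-trace statistics of several Gaussian matrices, a setting which contains
ours. Already for the GUE, each power of $1/N$ in their remainder costs two
derivatives of the test function, so that it does not reach windows narrower than
$N^{-1/2}$. For one Wigner matrix, in bulk windows wider than $N^{-1+\epsilon}$, He
and Knowles \cite{HK} find corrections to the two level correlator. In the same
range Erd\H{o}s and Kolupaiev \cite{EK} bound all higher cumulants and identify some
of their leading terms. The last two works allow non-Gaussian entries, which we do
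not.

This letter treats every number of levels, every order and every time covariance
together, down to a power of $\log N$ above the level spacing. Let
$z_a=w_a+1/w_a$ be nonreal, with $|w_a|<1$, and put
\begin{equation}
\eta_a=|\im z_a|,\qquad \ell_a=\eta_a|\im w_a|,\qquad \ell=\min_{1\le a\le n}\ell_a .
\end{equation}
Since $|\im w_a|/\pi$ is the smoothed semicircle density, $N\ell_a$ measures the
number of levels seen from $z_a$. For $N\ell\ge(\log N)^4$ and $n+P\ge2$, Theorem 1
gives the connected $n$ level correlator as
\[
G_n=\sum_{p<P}D^{2-2n-p}\,W_{p,n}
+O\Big((N\ell)^{2-n-P}\prod_{a=1}^n\frac1{N\eta_a}\Big).
\]
Here $D=N$ for the GOE and the GUE, $D=-2N$ for the GSE, and $W_{p,n}$ is given by
eqs.~(\ref{WF}), (\ref{F}) and (\ref{Fexc}). The formulas of \cite{IS} are the terms
with $p=0$ and $n\le3$. The condition on $\ell$ allows
$\eta_a\gtrsim N^{-1}(\log N)^4$ in the bulk and
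$\eta_a\gtrsim N^{-2/3}(\log N)^{8/3}$ at the edges. Theorem 2 extends the expansion,
with a logarithmic loss, to the stationary Dyson Brownian motion at any $\beta>0$.

We sum the diagrams by the classical removal of vertices of degree one and two
\cite{CMS,Nor}; time dependent diagrams of this kind were used at the edge by Sodin
\cite{Sod}. The main work is the estimate of the remainder. For this we use the
method of characteristics \cite{HL}, in its form for products of resolvents
\cite{CES,CEH}. The closest earlier argument is that of \cite{EK}, where a hierarchy
for products of centred traces of one matrix is iterated along the characteristics.

\paragraph{Gaussian orthogonal ensemble}
Let $H_a=H(t_a)$, $a=1,\dots,n$, be centred, jointly Gaussian, real symmetric
$N\times N$ matrices with the propagator
\begin{equation}
\langle (H_a)_{ij}(H_b)_{kl}\rangle
=\frac{K_{ab}}N\,(\delta_{il}\delta_{jk}+\nu\,\delta_{ik}\delta_{jl}),\qquad \nu=1 .
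\label{prop}
\end{equation}
The covariance $K$ is any real positive semidefinite matrix with $K_{aa}=1$, for
instance $K_{ab}=e^{-|t_a-t_b|}$. This normalization corresponds to $\sigma^2=2$ in
\cite{IS}. We include the GUE by taking Hermitian matrices and $\nu=0$. With $\tr$
the normalized trace and $\langle\cdots\rangle_c$ the joint cumulant, we define
\begin{equation}
G_n=\Big\langle \tr\frac1{z_1-H_1}\cdots\tr\frac1{z_n-H_n}\Big\rangle_c .
\label{Gn}
\end{equation}
In this paragraph and the next, $G_n$ is a formal power series in the $1/z_a$, or
equivalently in the $w_a$.

Represent $\Tr H_a^{k_a}$ by a polygon with $k_a$ sides, one of them marked and
oriented. By Wick's theorem, $\langle\prod_a\Tr H_a^{k_a}\rangle_c$ is a sum over the
connected gluings of the sides in pairs, twisted or untwisted \cite{GJ}. A gluing
produces a \emph{map} $\mathfrak m$, that is, a connected graph on a closed surface
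whose faces are discs labelled $1,\dots,n$. Each vertex gives a factor $N$. Each
edge $e$, with faces $a(e),b(e)$ on its two sides, gives $K_{a(e)b(e)}/N$. If the
surface has Euler characteristic $2-p$, the total power of $N$ is $2-p-n$.

Let $\Aut\mathfrak m$ be the group of symmetries that preserve the labels,
reflections included. It acts freely on the oriented sides of the faces. Hence
$\mathfrak m$ comes from $c(\mathfrak m)\prod_ak_a/|\Aut\mathfrak m|$ gluings, where
$c=2^n$ if $\nu=1$. If $\nu=0$ the faces must be oriented coherently, so that $c=2$
on orientable surfaces and $c=0$ on the others. Therefore
\begin{equation}
G_n=\sum_{p\ge0}N^{2-2n-p}W_{p,n},\qquad
W_{p,n}=(-1)^n\frac{\partial^nF_{p,n}}{\partial z_1\cdots\partial z_n},
\label{WF}
\end{equation}
where $F_{p,n}$ is the sum of
$c(\mathfrak m)|\Aut\mathfrak m|^{-1}\prod_eK_{a(e)b(e)}\prod_az_a^{-k_a}$ over the
maps of type $(p,n)$. The exception is $(p,n)=(0,1)$. There the maps are plane trees,
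the term $1/z_1$ must be added, and the Catalan series gives $W_{0,1}=w_1$.

Any other map is reduced in two steps. First we delete vertices of degree one
repeatedly. To undo this, one inserts an arbitrary rooted plane tree in each corner.
An edge of a tree in the face $a$ has weight $z_a^{-2}$, so each corner of this face
gives the Catalan series $z_aw_a$. A face has as many corners as sides. Thus
$1/z_a$ is replaced by $w_a$, and a remaining edge has weight
\begin{equation}
X_{ab}=K_{ab}\,w_aw_b .
\end{equation}
Next, unless the remaining graph is a cycle, we erase the vertices of degree two. To
undo this, one replaces each edge by a path of any positive length, which gives
$f_{ab}=X_{ab}/(1-X_{ab})$.

In both steps, the maps with a given reduction are the orbits of its automorphism
group on the possible insertions, and their own automorphism groups are the
stabilizers. We may therefore sum freely over the insertions, with the symmetry
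factor of the reduced map. For $n+p\ge3$ we obtain
\begin{equation}
F_{p,n}=\sum_{\mathfrak m}\frac{c(\mathfrak m)}{|\Aut\mathfrak m|}
\prod_{e}\frac{X_{a(e)b(e)}}{1-X_{a(e)b(e)}},
\label{F}
\end{equation}
where $\mathfrak m$ runs over the maps of type $(p,n)$ with all degrees at least
three. These have at most $3(n+p-2)$ edges, so the sum is finite. A cycle with $k$
edges lies on the sphere, with $2k$ automorphisms, or on the projective plane, with
$4k$. This gives the two remaining cases,
\begin{equation}
F_{0,2}=-(1+\nu)\log(1-X_{12}),\qquad F_{1,1}=-\frac\nu2\log(1-X_{11}).
\label{Fexc}
\end{equation}
Since $\partial_z=-w^2(1-w^2)^{-1}\partial_w$, every $W_{p,n}$ is a rational function
of $w$ and $K$, without poles in the polydisc $|w_a|<1$.

For $n+p=3$ the graphs are the theta, the dumbbell and the figure eight. For the GOE
they give
\begin{align}
F_{0,3}&=4f_{12}f_{23}f_{31}+4\big[f_{12}f_{13}(1+f_{11})+\text{2 cyclic permutations}\big],\\
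F_{1,2}&=f_{12}^2(1+f_{11}+f_{22})+2f_{12}\,(f_{11}+f_{11}^2+f_{22}+f_{22}^2).
\label{F12}
\end{align}
The first line is the three level correlator of \cite{IS}. The second is the first
correction to the two level correlator. At $K_{12}=1$ its coefficient of
$w_1^{k}w_2^{l}$, for $k,l\ge1$ and $k+l$ even, is $\max(k,l)-1$, in agreement with
the equal time count of \cite{CGGO}.

\paragraph{Gaussian symplectic ensemble}
For a $2N\times2N$ matrix let $A^\flat=JA^TJ^{-1}$, where $J=-J^T=-J^{-1}$ is the
standard symplectic matrix. The GSE is $H_a=(Z_a+Z_a^\flat)/\sqrt2$, where $(Z_a)$ is
a GUE family of size $2N$ with covariance $K$. Here we set $\nu=1$ and $D=-2N$. For
the other two ensembles we set $A^\flat=A^T$ and $D=N$. Eq.~(\ref{prop}) gives
$\langle Z_aAZ_b^\flat\rangle=-K_{ab}A^\flat/(2N)$. So in all three ensembles, for
constant matrices $A$ and $B$,
\begin{equation}
\begin{aligned}
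\langle H_aAH_b\rangle&=K_{ab}\,(\tr A+\nu D^{-1}A^\flat),\\
\langle\tr(H_aA)\tr(H_bB)\rangle&=K_{ab}D^{-2}(\tr AB+\nu\tr AB^\flat).
\end{aligned}
\label{contr}
\end{equation}
When $\nu=1$ we have $H_a^\flat=H_a$, and $\flat$ reverses products. By Gaussian
integration by parts, these rules determine all averages of products of traces of
monomials. Hence eq.~(\ref{WF}) holds for the GSE with $N$ replaced by $D$, and with
the same $W_{p,n}$ as for the GOE. This is the duality of \cite{MW}. For $n=2,3$ it
reproduces the prefactors $1/(2N^2)$ and $1/(4N^4)$ found in \cite{IS}.

\paragraph{Loop equations}
We now compare the formal series with the true correlator. Put
\[
R_a=(1-w_aH_a+w_a^2)^{-1}=w_a^{-1}(z_a-H_a)^{-1}.
\]
For a word $u=(u_1,\dots,u_k)$ in the letters $1,\dots,n$, write $|u|=k$ and
$R_u=R_{u_1}\cdots R_{u_k}$. Let $\Xi=(\Xi_a)$ be an independent copy of $H=(H_a)$,
and let $\partial_\Xi$ be the derivative in the direction $\Xi$. Define
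\[
\cL f=\langle\partial_\Xi^2f\rangle_\Xi-H\cdot\nabla f,\qquad
\Gamma(f,g)=\langle\partial_\Xi f\,\partial_\Xi g\rangle_\Xi,\qquad
\cE=\sum_aw_a\frac{\partial}{\partial w_a},\qquad \cD=\cE+\cL .
\]
Then $\langle\cL f\rangle=0$ and $\cD(fg)=f\cD g+g\cD f+2\Gamma(f,g)$. The operator
$\cL$ generates a stationary Ornstein--Uhlenbeck process for the whole family
$(H_a)$. Its time $s$ is auxiliary and unrelated to the $t_a$, which is why no Markov
property of $K$ is needed.

For $1\le i\le j\le k$ introduce the words
\begin{gather*}
u'=(u_i,\dots,u_j),\qquad u''=(u_1,\dots,u_i,u_j,\dots,u_k),\qquad
u^i=(u_i,\dots,u_k,u_1,\dots,u_i),\\
u^\times=(u_1,\dots,u_i,\ u_j,u_{j-1},\dots,u_i,\ u_j,\dots,u_k).
\end{gather*}
We have $\partial_\Xi R_a=w_aR_a\Xi_aR_a$ and $(\cE-H\cdot\nabla)R_a=-2w_a^2R_a^2$.
With eq.~(\ref{contr}) these give
\begin{align}
\cD\tr R_u&=2\sum_{i\le j}X_{u_iu_j}
\big[(\tr R_{u'}-\delta_{ij})\tr R_{u''}+\nu D^{-1}\tr R_{u^\times}\big],
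\label{loop}\\
D^2\,\Gamma(\tr R_u,\tr R_v)&=\sum_{i,j}X_{u_iv_j}
\big[\tr R_{u^i}R_{v^j}+\nu\tr R_{u^i}R_{v^j}^\flat\big].
\label{gam}
\end{align}

Let $M_u=\tau(R_u)$, where the $H_a$ are replaced by a semicircular system with
covariance $K$ and trace $\tau$ \cite{Voi}. Its moments are the sums over planar
pairings. Its elements have spectrum $[-2,2]$, so $M_u$ is holomorphic in the
polydisc. The semicircle law gives $M_{(a)}=1$ and $\tau(R_aR_a^*)=(1-|w_a|^2)^{-1}$.
Average eq.~(\ref{loop}) and let $N\to\infty$ in each Taylor coefficient. Only planar
pairings survive and averages factorize, so
$\cE M_u=2\sum_{i<j}X_{u_iu_j}M_{u'}M_{u''}$. The centred traces
$Y_u=D(\tr R_u-M_u)$ therefore obey
\begin{equation}
\cD Y_u=2\sum_{i\le j}X_{u_iu_j}\Big[(M_{u'}-\delta_{ij})Y_{u''}+M_{u''}Y_{u'}
+\nu M_{u^\times}+\frac{Y_{u'}Y_{u''}+\nu Y_{u^\times}}D\Big].
\label{loopY}
\end{equation}
The first term vanishes for $i=j$. Among the first two terms, $Y_u$ itself occurs $k$
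times, once for each pair $(a,b)=(u_i,u_{i+1})$ with $u_{k+1}=u_1$, and its coefficient
is $2X_{ab}M_{(a,b)}$. Every other $Y$ in these two terms has a shorter word. We write
$Y_a$ for $Y_{(a)}$.

To estimate the coefficients, let $\theta_a=\arg w_a$ and
\[
\sigma_a=|w_a|\eta_a=|\sin\theta_a|(1-|w_a|^2),\quad
\gamma_a=\frac{2|w_a|^2}{1-|w_a|^2},\quad \gamma=\sum_a\gamma_a,\quad
\Omega_u=\prod_{i}\sigma_{u_i}^{-1}.
\]
Then $\|R_a\|\le1/\sigma_a$ and $\ell_a=\sin^2\theta_a\,(1-|w_a|^2)$. On the ray
$w(s)=e^sw$, $s\le0$, we have
\begin{equation}
\ell(s)\ge\ell,\qquad \frac d{ds}\log\Omega_u=\sum_i\gamma_{u_i},\qquad
\int_{-\infty}^0\gamma\,ds\le n\log\frac1\ell .
\label{ray}
\end{equation}
Suppose that a word $v$ has the letters $a,b$ at two different positions. Apply
H\"older's inequality with the $L^2$ norm at these positions and the operator norm
elsewhere. Since $|K_{ab}|\le1$, this gives the first of the bounds
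\begin{equation}
2|X_{ab}M_v|\le\sqrt{\gamma_a\gamma_b}\;\sigma_a\sigma_b\,\Omega_v,\qquad
2|X_{ab}|\le\ell^{-1}\sqrt{\gamma_a\gamma_b}\;\sigma_a\sigma_b .
\label{key}
\end{equation}
The second follows from
$\sqrt{\gamma_a\gamma_b}\,\sigma_a\sigma_b=2|w_aw_b|\sqrt{\ell_a\ell_b}$. In each term
of eqs.~(\ref{loop})--(\ref{loopY}), the words contain the original letters and one
more copy of each index of $X_{ab}$. The factor $\sigma_a\sigma_b$ in
eq.~(\ref{key}) cancels exactly the weight of these two extra letters.

For the random matrices, the resolvent identity gives
\begin{equation}
\tr R_aR_a^*=\frac{|\im(w_a\tr R_a)|}{|w_a|^2\eta_a}
\le\frac1{1-|w_a|^2}\Big(1+\frac{\sigma_a|Y_a|}{N\ell}\Big).
\label{ward}
\end{equation}
So if all $\sigma_a|Y_a|\le\delta N\ell$, the first bound in eq.~(\ref{key}) holds for
$\tr R_v$ in place of $M_v$, with an extra factor $1+\delta$.

\paragraph{Fluctuation of the traces}
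From now on $N\ge3$ and $\Lambda=\log N$. Constants $C$ may depend on $n$, on the
lengths of the words and on the orders of the expansions. They never depend on $N$,
$K$ or $w$.

\begin{lemma}
If $N\ell\ge\Lambda^4$, then for every word $u$ and every integer $q\ge1$,
\[
\langle|Y_u|^{2q}\rangle^{1/2q}\le C_q\Lambda^{|u|}\Omega_u .
\]
\end{lemma}

\begin{proof}
Run the stationary process generated by $\cL$ together with $w(s)=e^sw$, and let
$y_u(s)=Y_u/\Omega_u$. Always $|y_u|\le4N$. By stationarity and dominated convergence,
all moments of $y_u(s)$ tend to zero as $s\to-\infty$ at fixed $N$ and $w$. We shall
use the given $q$ and also $q=\lceil\Lambda\rceil$. Choose $s_0<0$ so that
$\langle|y_v(s_0)|^{2q}\rangle\le1$ for both values and all $|v|\le|u|$. Let $T$ be the
first time in $[s_0,0]$ at which some $|y_a|\ge\Lambda^2$, and let $T=0$ if there is
none. Before $T$, the remark after eq.~(\ref{ward}) applies with $\delta=\Lambda^{-2}$.

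We absorb the last term of eq.~(\ref{loopY}) in the others. For $i<j$, let $v$ be the
longer of $u',u''$ (either one in case of a tie), and let $\tilde v$ be the other. The
square bracket is then
\[
(\tr R_{\tilde v})Y_v+M_vY_{\tilde v}+\nu\tr R_{u^\times}.
\]
For $i=j$ it is $(\tr R_{u''})Y_{u'}+\nu\tr R_{u^\times}$. Again $Y_u$ occurs $k=|u|$
times, and every other $Y$ is shorter. Before $T$, the total coefficient of $Y_u$ has
modulus at most
\[
(1+\delta)\sum_i\sqrt{\gamma_{u_i}\gamma_{u_{i+1}}}\le(1+\delta)\sum_i\gamma_{u_i}.
\]
By eq.~(\ref{ray}), the growth of $\Omega_u$ compensates all of this except the part
proportional to $\delta$. It\^o's formula thus gives $dy_u=(\mu y_u+S)\,ds+d\zeta$
before $T$, where $\zeta$ is a martingale and
\[
\re\mu\le k\Lambda^{-2}\gamma,\qquad
|S|\le C\gamma\Big(1+\sum_{|v|<k}|y_v|\Big),\qquad
d[\zeta,\bar\zeta]=2\Gamma(y_u,\bar y_u)\,ds\le C\gamma\,ds .
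\]
For the last bound, note that
$\partial_\Xi Y_u=D\sum_iw_{u_i}\tr(\Xi_{u_i}R_{u^i})$. By eq.~(\ref{contr}),
$\langle|D\tr\Xi_aA|^2\rangle\le2\tr AA^*$. Finally
$\tr R_{u^i}R_{u^i}^*\le\Omega_u^2\tr R_{u_i}R_{u_i}^*$, and eq.~(\ref{ward}) applies.

Put $Q=q+|y_u|^2$. Before $T$, the drift of $Q^q$ is at most
\[
2q\,\big[k\Lambda^{-2}\gamma Q^q+|S|\,Q^{q-1/2}+Cq\gamma Q^{q-1}\big],
\]
and $qQ^{q-1}\le\sqrt q\,Q^{q-1/2}$. By H\"older's inequality,
$\psi_u(s)=\langle Q(s\wedge T)^q\rangle^{1/2q}$ satisfies
\[
\psi_u'\le k\Lambda^{-2}\gamma\,\psi_u+C\gamma\Big(\sqrt q+\sum_{|v|<k}\psi_v\Big),
\qquad \psi_u(s_0)\le2\sqrt q,
\]
with $C$ independent of $q$. Since $\int\gamma\,ds\le n\Lambda$, Gronwall's inequality
and induction on $k$ give $\psi_u\le C\sqrt q\,\Lambda^k$ on $[s_0,0]$.

Take first $k=1$ and $q=\lceil\Lambda\rceil$. By Markov's inequality, the probability
of $T<0$ is at most $n(C\Lambda^{-1/2})^{2\lceil\Lambda\rceil}$, which decays faster
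than any power of $N$. Now take the given $q$. We use the bound on $\psi_u$ on the
event $T=0$, and $|y_u(0)|\le4N$ on its complement.
\end{proof}

\paragraph{$n$ level correlator}
For a finite list $U$ of words, let $Y_U$ and $\Omega_U$ be the products over the
list, and let $|U|$ be the total length. The empty list has
$Y_\emptyset=\Omega_\emptyset=1$. Apply the product rule for $\cD$ with
eqs.~(\ref{gam}) and (\ref{loopY}), and write $\tr R_v=M_v+Y_v/D$ in eq.~(\ref{gam}).
Averaging, we find a linear system for $m_U=\langle Y_U\rangle$,
\begin{equation}
\cE m_U=\lambda_Um_U+\sum_{|V|<|U|}A_{UV}m_V+\frac1D\sum_{|V|=|U|+2}B_{UV}m_V .
\label{hier}
\end{equation}
The coefficients do not depend on $D$. They are holomorphic in the polydisc and vanish
at $w=0$. By eq.~(\ref{key}),
\begin{equation}
|\lambda_U|\le\frac d{ds}\log\Omega_U,\qquad
|A_{UV}|\,\Omega_V\le C\gamma\,\Omega_U,\qquad
|B_{UV}|\,\Omega_V\le C\gamma\ell^{-1}\Omega_U .
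\label{coef}
\end{equation}
If $\cE f=\lambda_Uf+S$ on a ray and $f(e^sw)\to0$ as $s\to-\infty$, then
\begin{equation}
f(w)=\int_{-\infty}^0e^{\int_s^0\lambda_U(e^rw)dr}\,S(e^sw)\,ds,\qquad
\frac{|f|}{\Omega_U}(w)\le\int_{-\infty}^0\frac{|S|}{\Omega_U}(e^sw)\,ds .
\label{duh}
\end{equation}

Set $m_{\emptyset,p}=\delta_{p0}$ and $m_{U,-1}=0$. For $U\ne\emptyset$, define $m_{U,p}$
by $m_{U,p}(0)=0$ and
\begin{equation}
\cE m_{U,p}=\lambda_Um_{U,p}+\sum_VA_{UV}m_{V,p}+\sum_VB_{UV}m_{V,p-1},
\label{hierp}
\end{equation}
by induction on $p$ and then on $|U|$. By eq.~(\ref{duh}) these functions are
holomorphic in the polydisc. The formal Wick series of the $m_U$ also satisfy
eq.~(\ref{hier}). That equation determines them degree by degree, because $\cE$
multiplies the terms of degree $d$ by $d$, while the coefficients vanish at $w=0$.
Hence the Taylor series of $m_{U,p}$ is the coefficient of $D^{-p}$ in the Wick series
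of $m_U$.

With $\Lambda_\ell=\log(e/\ell)$, the same induction gives, for all nonreal $z_a$,
\begin{equation}
|m_{U,p}|\le C\Lambda_\ell^{|U|+3p}\,\ell^{-p}\,\Omega_U .
\label{mp}
\end{equation}
Indeed, in both sums of eq.~(\ref{hierp}) the power of $\Lambda_\ell$ is at most
$|U|+3p-1$. The integration in eq.~(\ref{duh}) adds one more, by eqs.~(\ref{ray}) and
(\ref{coef}).

For $L\ge1$ the remainders $r_{U,L}=m_U-\sum_{p<L}D^{-p}m_{U,p}$ satisfy
$r_{\emptyset,L}=0$ and
\[
\cE r_{U,L}=\lambda_Ur_{U,L}+\sum_VA_{UV}r_{V,L}+D^{-1}\sum_VB_{UV}r_{V,L-1}.
\]
They tend to zero along the ray as $s\to-\infty$. If $N\ell\ge\Lambda^4$, this condition
holds on the whole ray, and we obtain
\begin{equation}
|r_{U,L}|\le C\Lambda^{|U|+3L}(N\ell)^{-L}\,\Omega_U .
\label{rem}
\end{equation}
For $L=0$ this is the Lemma with H\"older's inequality. The induction on $L$, and then
on $|U|$, is the one used for eq.~(\ref{mp}).

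We pass to the connected correlator,
$G_n=\delta_{n1}w_1+D^{-n}w_1\cdots w_n\langle Y_1\cdots Y_n\rangle_c$. The cumulant is
a linear combination of products of moments, in each of which every letter occurs once.
We insert the expansions of these moments, using $\Lambda_\ell\le2\Lambda$ and
$\Lambda^3\le N\ell$. The coefficient of each power of $1/D$ is holomorphic in the
polydisc, and its Taylor series is the corresponding coefficient of the Wick series. By
eq.~(\ref{WF}), the coefficient of $D^{-n-j}$ in $G_n$ is therefore $W_{j+2-n,n}$, read
as zero for $j<n-2$. So eqs.~(\ref{mp}) and (\ref{rem}) give, for $j,L\ge0$,
\begin{gather}
|W_{j+2-n,n}|\le C\Lambda_\ell^{n+3j}\,\ell^{-j}\prod_a\eta_a^{-1},
\label{Wlog}\\
\Big|G_n-\sum_{p<L+2-n}D^{2-2n-p}W_{p,n}\Big|
\le C\Lambda^{n+3L}(N\ell)^{-L}\prod_a(N\eta_a)^{-1}.
\label{Glog}
\end{gather}
The first bound holds for all nonreal $z_a$, and the second for $N\ell\ge\Lambda^4$.

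The logarithms can now be removed, because $W_{p,n}$ is rational. For $0<x<1$, let
$\varphi(x)$ be the supremum of $\ell^{j}|W_{j+2-n,n}|\prod_a\eta_a$ over all
covariances $K$ and all $w$ with $\ell=x$. By eq.~(\ref{Wlog}),
$\varphi(x)\le C\log^{n+3j}(e/x)$. By the Tarski--Seidenberg theorem, $\varphi$ is a
semialgebraic function. As $x\to0$, such a function either vanishes identically or is
asymptotic to $cx^\alpha$, with $c\neq0$ and $\alpha$ rational \cite{BCR}. The
logarithmic bound excludes $\alpha<0$. Thus $\varphi$ is bounded, and eq.~(\ref{Wlog})
holds without $\Lambda_\ell$.

Finally, given $P$ with $n+P\ge2$, take $L=n+4(n+P-2)$ in eq.~(\ref{Glog}). Since
$\Lambda\le(N\ell)^{1/4}$, we have $\Lambda^{n+3L}(N\ell)^{-L}\le(N\ell)^{2-n-P}$. The
terms of the sum with $p\ge P$ are at most of the same order, by the bound just
obtained. We have proved the following result.

\begin{theorem}
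Let $n\ge1$, $P\ge0$ and $n+P\ge2$. Let $W_{0,1}=w_1$, and let the other $W_{p,n}$ be
given by eqs.~{\rm(\ref{WF}), (\ref{F})} and {\rm(\ref{Fexc})}. There is a constant $C$,
depending only on $n$ and $P$, such that the following holds for the GOE, the GUE and
the GSE, for every covariance $K$ and all nonreal $z_1,\dots,z_n$. First,
\begin{equation}
|W_{P,n}|\le C\,\ell^{\,2-n-P}\prod_{a=1}^n\eta_a^{-1}.
\label{T1}
\end{equation}
Second, if $N\ge3$ and $N\ell\ge(\log N)^4$, then
\begin{equation}
\Big|G_n-\sum_{p=0}^{P-1}D^{2-2n-p}\,W_{p,n}\Big|
\le\frac{C}{(N\ell)^{n+P-2}}\prod_{a=1}^n\frac1{N\eta_a}.
\label{T2}
\end{equation}
\end{theorem}

The bound (\ref{T1}) does not hold diagram by diagram. At $K_{12}=1$, for example, some
terms of eq.~(\ref{F12}) have double poles at $w_1w_2=1$, while their sum has only the
simple pole $2f_{12}w_1^2/(1-w_1^2)^2$. Thus $W_{1,2}$ is of order $\eta_1^{-3}$ for
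$z_2=\bar z_1$ near the bulk, and both bounds of the theorem are attained for the GOE
with $n=2$, $P=1$. For the GOE at equal times, cancellations of this kind were derived
by the replica method in \cite{VZ}. Eq.~(\ref{T1}) establishes them for every positive
semidefinite $K$. For $P=0$, equal times and equal $\eta_a$ in the bulk, eq.~(\ref{T2})
is the general cumulant bound of \cite{EK} for Gaussian entries, without its factor
$N^\epsilon$.

\paragraph{Dyson Brownian motion}
For $\beta>0$ put $\nu=2/\beta-1$ and $D=N$. Let $x(t)$ be the stationary diffusion
with generator
\begin{equation}
\cL=\frac{1+\nu}N\sum_i\partial_i^2
+\sum_i\Big(\frac2N\sum_{j\ne i}\frac1{x_i-x_j}-x_i\Big)\partial_i .
\end{equation}
Its stochastic equation has a unique ordered solution, with integrable drift and no
boundary term, for every $\beta>0$ \cite{CL}. Define $G_n$ by eq.~(\ref{Gn}) with
$H_a=\operatorname{diag}x(t_a)$ and $t_1\le\dots\le t_n$. For $\beta=1,2$ this is the
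correlator of the GOE or the GUE with $K_{ab}=e^{-|t_a-t_b|}$ \cite{Dys}. We denote the
coefficients in these two cases by $W^O_{p,n}$ and $W^U_{p,n}$.

We now let $s$ be the physical time. All letters of a word refer to the one matrix
$\operatorname{diag}x(s)$, so that $X_{ab}=w_aw_b$ in the loop equations. The operators
$\cL$ and $\Gamma(f,g)=(1+\nu)N^{-1}\sum_i\partial_if\,\partial_ig$ are affine in $\nu$.
For $\nu=0,1$ they are the matrix operators restricted to functions of the eigenvalues.
Hence eqs.~(\ref{loop}) and (\ref{gam}) hold for every $\nu$. The bound on
$\Gamma(y_u,\bar y_u)$ changes only by the factor $1+\nu$. The Lemma and
eq.~(\ref{coef}) therefore remain valid, with constants depending on $\beta$.

Let $w_a(s)=e^{s-t_a}w_a$ for $s\le t_a$, and put $t_0=-\infty$. For
$t_j\le s\le t_{j+1}$ and a list $U$ in the letters $j+1,\dots,n$, set
\[
m_U^j(s)=\langle Y_1(t_1)\cdots Y_j(t_j)\,Y_U(s)\rangle .
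\]
The first $j$ factors depend only on the past. By It\^o's formula, $m^j_U$ solves
eq.~(\ref{hier}) with $\cE$ replaced by $d/ds$, and
$m^j_U(t_j)=m^{j-1}_{(j),U}(t_j)$ for $j\ge1$. Define $m^j_{U,p}$ by eq.~(\ref{hierp})
with the same matching conditions. These functions are holomorphic in $w$. They are
again the coefficients of the formal series, by uniqueness degree by degree.

The bounds (\ref{mp}) and (\ref{rem}) hold for them with $|U|$ replaced by $j+|U|$ and
$\Omega_U$ by $\Omega_U(s)/(\sigma_1\cdots\sigma_j)$. For $L=0$ this follows from the
Lemma, stationarity and H\"older's inequality. In the induction, eq.~(\ref{duh}) starts
at $t_j$ and acquires an initial term, which obeys the required bound by induction on
$j$. The constants do not depend on the times, because
$\int_{-\infty}^{t_a}\gamma_a\,ds\le\log(1/\ell)$. The same argument applies to every
subset of the letters. Thus $G_n$ has an expansion in powers of $1/N$ with the remainder
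of eq.~(\ref{Glog}), and its coefficients can be read from the formal series.

To find their form, put $\mu_k=N^{-1}\sum_ix_i^k$, $\epsilon_1=\nu/N$ and
$\epsilon_2=(1+\nu)/N^2$. Then
\[
\cL\mu_k=-k\mu_k+k\sum_{i=0}^{k-2}\mu_i\mu_{k-2-i}+\epsilon_1k(k-1)\mu_{k-2},\qquad
\Gamma(\mu_k,\mu_l)=\epsilon_2\,kl\,\mu_{k+l-2}.
\]
Consider the formal series in $\xi_1,\dots,\xi_n$
\[
\Phi(s)=\epsilon_2\log\Big\langle\exp\Big(\epsilon_2^{-1}\sum_{a:\,t_a\ge s}
\xi_a\mu_{k_a}(t_a)\Big)\,\Big|\,x(s)\Big\rangle .
\]
It satisfies $-\partial_s\Phi=\cL\Phi+\epsilon_2^{-1}\Gamma(\Phi,\Phi)$, and it gains
the term $\xi_a\mu_{k_a}$ when $s$ decreases through $t_a$. This equation is polynomial
in $\epsilon_1$ and $\epsilon_2$. Give $\mu_k$ the degree $k$. Then $\cL$ is minus the
degree plus terms that lower the degree by two, and $\Gamma$ also lowers it by two. So
each coefficient of $\Phi$ is a polynomial in the $\mu_k$, $\epsilon_1$ and
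$\epsilon_2$, of degree bounded independently of $s$. The same triangular form shows
that the conditional moments converge to the stationary ones as $s\to-\infty$. Taking the
coefficient of $\xi_1\cdots\xi_n$, we see that $\langle\prod_a\mu_{k_a}(t_a)\rangle_c$
is $\epsilon_2^{n-1}$ times a polynomial in $\epsilon_1$ and $\epsilon_2$.

Consequently $G_n$ starts at the order $N^{2-2n}$. Its coefficient of $N^{2-2n-p}$ is a
combination of the numbers $\nu^{p-2k}(1+\nu)^{n-1+k}$, $0\le2k\le p$, with power series
independent of $\beta$. For $p\le2$ these series are fixed by the two cases $\nu=0,1$.
This proves our second result.

\begin{theorem}
For the stationary Dyson Brownian motion above, with any $\beta>0$, there are functions
$W^\beta_{p,n}$, independent of $N$ and holomorphic for $z_a\notin[-2,2]$, with the
following property. If $n+P\ge2$, $N\ge3$ and $N\ell\ge(\log N)^4$, then
\[
\Big|G_n-\sum_{p=0}^{P-1}N^{2-2n-p}\,W^\beta_{p,n}\Big|
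\le\frac{C(\log N)^{4n+3P-6}}{(N\ell)^{n+P-2}}\prod_{a=1}^n\frac1{N\eta_a},
\]
where $C$ depends only on $n$, $P$ and $\beta$. With $\nu=2/\beta-1$, the first three
coefficients are
\begin{gather*}
W^\beta_{0,n}=\beta^{1-n}\,W^O_{0,n},\qquad
W^\beta_{1,n}=\nu\,\beta^{1-n}\,W^O_{1,n},\\
W^\beta_{2,n}=\beta^{1-n}\big[\nu^2\,W^O_{2,n}+2^{n-1}(1+\nu-2\nu^2)\,W^U_{2,n}\big].
\end{gather*}
\end{theorem}

At $\beta=4$ we have $\nu=-1/2$, and these three formulas become
$(-2)^{2-2n-p}W^O_{p,n}$. This agrees with the GSE case of Theorem 1, which was not used
in their derivation.

\bigskip

In summary, every coefficient of every wide correlator in the three time dependent
Gaussian ensembles is a finite sum over diagrams. The resulting series is asymptotic,
uniformly in the time covariance, as long as $N\ell\ge(\log N)^4$. We have not treated
the range $1\ll N\ell<(\log N)^4$, nor found closed formulas for $p\ge3$ at general
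$\beta$.

\end{document}
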